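# Flat Neighborhoods Generalize at Any Network Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Flatness-aware training is justified by bounds that compare the test error with the robust training error, the largest training error in a ball around the weights. The known bounds of this form grow with the number of parameters, so they say nothing about overparameterized models. We remove this dependence for fully connected ReLU networks. For every network, we construct a random perturbation inside the ball. Its expected error on an unseen domain is at most $1+\eta$ times the robust training error, plus a spectral measure of domain shift, plus $\widetilde O(\mathrm{poly}(\rho/\eta)/m)$. Here $m$ is the sample size and $\rho$ is the ratio of the weight norm to the radius. Width, depth and input dimension do not appear. We also prove that the center of the ball has no such guarantee. A flat minimum can have test error tending to one while the ensemble around it, of which it is the exact weight average, has test error tending to zero. For the center of a narrow network, the correct coefficient of the robust training error is $\rho^2$, up to logarithmic factors.

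## 1 Introduction

A model is often deployed on data that differ from its training data. Domain generalization (DG) asks for good performance on such a target domain using source domains alone. Cha et al. [1] obtained strong DG results by averaging weights to reach flat minima, which have long been associated with generalization [2]. They explained these results through robust risk minimization (RRM), which minimizes the worst training error within distance $\gamma$ of the weights. The same objective underlies diametrical risk minimization [3] and sharpness-aware minimization (SAM) [4].

Unfortunately, the supporting bounds do not apply to large networks. With $d$ parameters and $m$ examples, the confidence terms in [1, 4] are at least of order $\sqrt{d/m}$. The shift term in [1] is a total variation distance, which is maximal whenever the domains have disjoint supports. There are also reasons to doubt that a size-free bound exists. Flat empirical minima can overfit in high-dimensional convex problems [5], and flatness changes under rescaling of the weights [6].

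Bounds that avoid the parameter count use other empirical quantities. Output-margin bounds can be independent of width [7, 8], but they involve a product of layer norms, which can be exponential in depth. The all-layer margin of Wei and Ma [9] avoids this product, at the price of a dependence on width or on entrywise $\ell_1$ norms. It also lets the adversary choose a different perturbation for every example. RRM allows only **one perturbation shared by the whole sample**, a distinction emphasized in [10]. This is a much weaker requirement. A linear classifier with weights $\pm m^{-1/2}$ on $m$ orthonormal inputs can be made to fail on any one of them by a tiny perturbation, but a single perturbation of norm $\gamma$ spoils at most a $\gamma^2$ fraction.

**Table 1: Comparison with earlier bounds.**

| Bound | Empirical quantity | Predictor | Dependence on size |
|---|---|---|---|
| Cha et al. [1] | shared robust risk | center | parameter count |
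| Foret et al. [4] | shared robust risk | randomly perturbed | parameter count |
| Golowich et al. [7] | output margin | center | product of layer norms |
| Wei and Ma [9] | per-example margin | center | width or $\ell_1$ norms |
| **Corollary 1** | shared robust risk | randomly perturbed | only through $\lVert\theta\rVert/\gamma$ |

We show that the shared robust risk suffices. Because ReLU activations are nonnegative, one rank-one perturbation per layer can inject noise at the right scale for every example at once. This noise hides the errors made by replacing each layer with a small sample of its neurons.

Three ideas in the argument come from earlier work. Neuron sampling is Maurey's method, applied to deep networks in [11]. The stability of Gaussian smoothing is familiar from certified robustness [12]. Fathollah Pour and Ashtiani [13] used noise between layers to control compositions, with bounds that depend on the number of weights. Our task is to obtain such control at unlimited width from a single weight perturbation of small norm.

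**Contribution.** We prove, to our knowledge, the first bound in terms of the RRM objective that is independent of the width, depth and input dimension of a ReLU network (Theorem 1 and Corollary 1). Its shift term never exceeds that of [1] and can be small for domains with disjoint supports. Like the argument of [4], ours controls a randomly perturbed network. There, the bound is transferred to the center by assuming that noise does not reduce the population loss. We show that such a transfer can fail completely, and we determine its cost for narrow networks (Theorem 2).

## 2 A Size-Free Relationship between Flatness and Domain Generalization

A domain is a distribution of pairs $(x,y)$ with $\|x\|\le1$ and $y\in\{\pm1\}$. We observe $n$ independent examples from each of the source domains $\mathcal D_1,\dots,\mathcal D_I$. Let $m=nI\ge3$, and let $\mathcal D$ be the uniform mixture of the sources. Throughout, $C$ and $c$ denote positive universal constants.

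A network $\theta=(W_1,\dots,W_L)$ with widths $w_1,\dots,w_{L-1}$ and $w_L=1$ computes
$$h_0=(1,x),\qquad h_l=\sigma(W_lh_{l-1}),\qquad f(x;\theta)=W_Lh_{L-1},$$
where $\sigma$ is the ReLU. It errs on $(x,y)$ if $yf(x;\theta)\le0$. We write $\mathcal E_{\mathcal T}$ for its error on a domain $\mathcal T$, $\hat{\mathcal E}$ for its training error, and $\|\theta\|^2=\sum_l\|W_l\|_F^2$. The robust risk of [1] and its layerwise version (compare [14]) are
$$\hat{\mathcal E}^{\gamma}(\theta)=\max_{\|\Delta\|\le\gamma}\hat{\mathcal E}(\theta+\Delta),\qquad 
\hat{\mathcal E}^{\rm rel}_\rho(\theta)=\max_{\|\Delta_l\|_F\le\|W_l\|_F/\rho\ \ \forall l}\hat{\mathcal E}(\theta+\Delta).$$
The second is invariant under rescaling of layers. It is at most the first when $\|\theta\|\le\rho\gamma$.

We measure domain shift by
$$\mathbf{Div}_\lambda(\mathcal D,\mathcal T)=\inf\Big\{\mathbb P(B^c)+\lambda\,\big\|\mathbb E[\mathbf 1_B(x-x')(x-x')^\top]\big\|_{\rm op}^{1/2}\Big\}.$$
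The infimum is over couplings of $(x,y)\sim\mathcal D$ with $(x',y')\sim\mathcal T$ and over events $B\subseteq\{y=y'\}$. This is a partial-transport version of the subspace robust Wasserstein distance [15].

**Theorem 1.** *Let $\rho\ge1$, $\eta\in(0,1]$, $\delta\in(0,1)$ and $L\ge1$. For each network $\theta$, let $\Delta$ be the random perturbation of Section 3. Its law depends only on $\theta,\rho,m$, and it satisfies $\|\Delta_l\|_F\le\|W_l\|_F/\rho$ for all $l$. Put*
$$\mathcal K=C\,\frac{L^5\rho^{20}\ln^7m+\ln(1/\delta)}{\eta^5},\qquad \lambda=C\rho^4\ln m.$$

*(a) With probability at least $1-\delta$, every network of depth at most $L$ and arbitrary widths satisfies, for every target $\mathcal T$,*
$$\mathbb E_\Delta\,\mathcal E_{\mathcal T}(\theta+\Delta)\le(1+\eta)\,\hat{\mathcal E}^{\rm rel}_\rho(\theta)+\mathbf{Div}_\lambda(\mathcal D,\mathcal T)+\frac{\mathcal K}{m}.$$

*(b) Suppose that $\mathcal D_1,\dots,\mathcal D_I,\mathcal T$ are drawn i.i.d. from a distribution over domains. With probability at least $1-\delta$, every such network satisfies*
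$$\mathbb E_{\mathcal T}\mathbb E_\Delta\,\mathcal E_{\mathcal T}(\theta+\Delta)\le(1+\eta)\,\hat{\mathcal E}^{\rm rel}_\rho(\theta)+\frac{\mathcal K}{I}.$$

The proof is in Appendix A.2. The theorem does not depend on how $\theta$ was trained. The majority vote over $\Delta$ is a deterministic classifier whose error is at most twice the bound.

A maximal coupling shows that $\mathbf{Div}_\lambda$ is at most the total variation distance, and hence at most the shift term of [1]. It can be much smaller. Suppose the target adds a corruption with second-moment matrix at most $\mathrm{Id}/d_0$, where $d_0$ is the input dimension. The corruption can have constant norm and make the supports disjoint, yet $\mathbf{Div}_\lambda\le\lambda/\sqrt{d_0}$.

For the Euclidean ball, the depth disappears as well.

**Corollary 1.** *Both bounds hold simultaneously for all networks of any depth and widths and all $\gamma\ge\|\theta\|/\rho$, with $\hat{\mathcal E}^\gamma$ in place of $\hat{\mathcal E}^{\rm rel}_\rho$ and $\rho^{30}$ in place of $L^5\rho^{20}$. Moreover, $\|\Delta\|\le\gamma$.*

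Indeed, Theorem 1 covers depths up to $\rho^2$. A deeper network has a layer of norm at most $\gamma$. Erasing that layer gives $\hat{\mathcal E}^\gamma(\theta)=1$, so the bounds are trivial.

One consequence concerns the landscape alone: **flat minima cannot memorize noise, however large the network is.** If the labels are independent fair signs, every classifier has error at least $1/2$. Taking $\mathcal T=\mathcal D$ and optimizing $\eta$ shows that, with high probability, every network with $\|\theta\|\le\rho\gamma$ satisfies
$$\hat{\mathcal E}^\gamma(\theta)\ge\tfrac12-\widetilde O\big((\rho^{30}/m)^{1/6}\big).$$

We next ask what the robust risk certifies about $\theta$ itself.

**Theorem 2.** *(a) Fix an architecture with $N=\sum_{l\ge1}w_l$ neurons and any input dimension. Fix $\gamma>0$ and $\rho\ge1$. With probability at least $1-\delta$, every $\theta$ with $\|\theta\|\le\rho\gamma$ satisfies*
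$$\mathcal E_{\mathcal D}(\theta)\le C\rho^2(N+\ln m)\Big(\hat{\mathcal E}^\gamma(\theta)+\frac1m\Big)+\frac{C\ln(1/\delta)}{m}.$$

*(b) For every $m$ there are a domain $\mathcal D$ and an architecture of width and depth $O(\ln m)$ with the following property. With probability at least $1-1/m$, some $\theta$ with $\|\theta\|\le C\ln m$ and zero training error satisfies*
$$\mathcal E_{\mathcal D}(\theta)\ge1-\frac1m,\qquad \hat{\mathcal E}^\gamma(\theta)\le100\gamma^2+\frac1m\quad\text{for all }\gamma\le\frac{c}{\ln m}.$$

The proof is in Appendix A.3. For $C\ln^2m\le\rho\le\sqrt m$, part (b) forces a coefficient of at least $c\rho^2/\ln^2m$ in any bound of the form (a). Part (a) gives $C\rho^2\ln^2m$ for the same architecture.

Now take $\gamma=c/\ln m$ in part (b), so that $\rho$ is of order $\ln^2m$. The center has error tending to one, while Theorem 1 shows that the perturbed network has expected error tending to zero. For this architecture $\Delta$ is symmetric about zero, so $\theta$ is the weight average of the ensemble. Flatness therefore justifies averaging predictions in a regime where it does not justify averaging weights. Each training example here can also be misclassified by its own perturbation of norm $\widetilde O(m^{-1/2})$, so per-example flatness would certify nothing.

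## 3 Rank-One Noise with a Carrier Neuron

### 3.1 A baseline: isotropic noise

Isotropic noise of norm $\gamma$, as used in [4], has standard deviation $\gamma/\sqrt d$ per weight. As the network grows, this noise hides less and less of the weights. We instead spend the budget on one rank-one matrix per layer. Its right factor measures the size of the incoming activation, and its left factor supplies the noise. In a wide layer, we also reassign one unimportant neuron, the *carrier*, to keep the measured size away from zero.

### 3.2 The perturbation

If some $W_l=0$, set $\Delta=0$; Theorem 1 is then trivial. Otherwise, by positive homogeneity, assume that every $\|W_l\|_F=1$ and rescale $\Delta_l$ afterwards. Put
$$q=\lceil2\ln m\rceil,\qquad s=\frac1{8\rho\sqrt q}.$$

Call layer $l$ *wide* if $w_l\ge64\rho^2$ and *narrow* otherwise. The output layer is narrow. In a wide layer, choose a carrier $t_l$ with
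$$\|\mathrm{row}_{t_l}W_l\|^2+\|\mathrm{col}_{t_l}W_{l+1}\|^2\le 2/w_l.$$
Delete the incoming and outgoing weights of all carriers, and call the resulting matrices $A_l$. Then $\|A_l\|_F\le1$ and $\|A_l-W_l\|_F\le1/(4\rho)$.

Set $A_{L+1}=0$ and $r_{l,t}=\|\mathrm{row}_tA_l\|^2+\|\mathrm{col}_tA_{l+1}\|^2$, so that $\sum_tr_{l,t}\le2$. Let $v_0$ be the unit vector of the constant input coordinate. For $l\ge1$, define a nonnegative vector $v_l$ and a random vector $\xi_l$ as follows, using independent standard Gaussian vectors $g_l$.

- **Wide layer.** Set $v_{l,t_l}^2=1/2$ and $v_{l,t}^2=r_{l,t}/4$ for $t\ne t_l$. Set $\zeta_l=sA_lg_l$ and $\xi_l=\zeta_l+e_{t_l}/(4\rho)$.
- **Narrow layer.** Set $v_{l,t}^2=(\lfloor w_lr_{l,t}\rfloor+1)/(4w_l)$. Set $\xi_l=\zeta_l=sg_l/\sqrt{w_l}$.

In both cases,
$$\|v_l\|\le1,\qquad \|\mathrm{row}_tA_l\|\le2v_{l,t},\qquad\|\mathrm{col}_tA_{l+1}\|\le2v_{l,t},\qquad\mathbb E\|\zeta_l\|^2\le s^2.\tag{1}$$
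The noisy weights are
$$\widetilde W_l=A_l+\xi_lv_{l-1}^\top.\tag{2}$$
If $\|\zeta_l\|\le1/(2\rho)$ for all $l$, set $\Delta_l=\widetilde W_l-W_l$. Otherwise set $\Delta=0$. In either case $\|\Delta_l\|_F\le1/\rho$.

### 3.3 The noisy network as a Markov chain

Fix an input and run the network with the weights (2). Its pre-activation in layer $l$ is $\langle v_{l-1},h_{l-1}\rangle(a_l+\xi_l)$, where $a_l=A_lh_{l-1}/\langle v_{l-1},h_{l-1}\rangle$. Positive factors do not affect the prediction. Hence $a_1=A_1h_0$ and
$$a_{l+1}=\Phi_l(a_l+\xi_l),\qquad\Phi_l(z)=A_{l+1}\nu_l(z),\qquad\nu_l(z)=\frac{\sigma(z)}{\langle v_l,\sigma(z)\rangle}.\tag{3}$$
The network errs if $y(a_L+\xi_L)\le0$. In a narrow layer it may happen that $\sigma(z)=0$. We then send the chain to an absorbing state $\dagger$, which counts as an error.

Nonnegativity of $\sigma(z)$ and (1) give $\|\Phi_l(z)\|\le2$. In a wide layer, the carrier coordinate of $z=a_l+\xi_l$ is exactly $1/(4\rho)$. In a narrow layer, every $v_{l,t}\ge1/(16\rho)$. Therefore
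$$\langle v_l,\sigma(z)\rangle\ge\frac1{4\sqrt2\rho}\ge\frac1{6\rho}\quad\text{(wide)},\qquad\|\nu_l(z)\|\le16\rho\quad\text{(narrow)}.\tag{4}$$

Thus the states stay bounded at every depth. A small change of state also meets Gaussian noise in the same layer or the next, and later layers cannot amplify its effect on the error probability. Approximation errors consequently add across layers, which lets us simulate each layer with polynomially many sampled neurons.

## 4 Discussion and Limitations

**The exponents are not optimized.** Theorem 1 establishes polynomial, size-free dependence, but it is not numerically useful at practical radii. Some dependence on $\rho$ is necessary: a linear classifier fits any labels on $m<\rho^2/2$ orthonormal inputs with zero robust error. Cha et al. [1] note that their confidence term diverges as $\gamma\to0$. For a size-free bound this divergence is unavoidable.

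**The architecture matters.** We treat fully connected ReLU networks and measure norms from the origin. We do not cover skip connections or distance from a pretrained model. The constant input coordinate is essential. Without it, the linear example of Section 1 memorizes arbitrarily many random labels with robust error at most $\rho^{-2}$.

**The center of a wide network remains open.** Theorem 2 determines the coefficient when the number of neurons is polylogarithmic. We do not know whether the factor $N$ can always be replaced by a polynomial in $\rho$.

## 5 Concluding Remarks

We showed that the robust risk behind SWAD and SAM certifies generalization for ReLU networks of any size, on the source domains and under spectrally small shifts. The certificate applies to an explicit ensemble inside the flat neighborhood. Passing from that ensemble to its weight average needs a further assumption or a coefficient that grows with $\rho$.

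## A Proof of Theorems

### A.1 Technical Lemmas

Write $\|X\|_{L^r}=(\mathbb E\|X\|^r)^{1/r}$. We use three standard facts, where $r\ge2$.

- **Gaussian moments.** A centered Gaussian vector satisfies $\|X\|_{L^r}\le\sqrt r\,\|X\|_{L^2}$.
- **Rosenthal's inequality in Hilbert space [16].** For i.i.d. random vectors $X_1,\dots,X_K$,
$$\Big\|\frac1K\sum_kX_k-\mathbb EX_1\Big\|_{L^r}\le C\sqrt{\frac rK}\,\|X_1\|_{L^2}+\frac{CrK^{1/r}}K\|X_1\|_{L^r}.$$
- **Dual Sudakov inequality [17].** For a seminorm $|\cdot|_*$, a Euclidean ball of radius $R$ can be partitioned into at most $\exp(CR^2(\mathbb E|g|_*)^2/\epsilon^2)$ sets of $|\cdot|_*$-diameter at most $\epsilon$. Here $g$ is a standard Gaussian vector.

Let $F_\theta(x,y)$ be the probability that the network with weights (2) errs on $(x,y)$. Fix $y$, and let $u_l(a)$ be the $q$-th root of the error probability of the chain (3) started at $a_l=a$. For a wide layer we always require $a_{t_l}=0$. With $u_l(\dagger)=1$,
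$$F_\theta(x,y)=u_1(A_1h_0)^q,\qquad u_l(a)=\big\|u_{l+1}(\Phi_l(a+\xi_l))\big\|_{L^q}.\tag{5}$$

**Lemma 1.** *Every $u_l$ is $\Lambda$-Lipschitz on $\{\|a\|\le3\}$, where $\Lambda=10^4\rho^4$.*

*Proof.* Let $0\le\varphi\le1$ be measurable, and set $G(b)=\mathbb E\varphi(b+\tau g)$. For a unit vector $e$, Hölder's inequality gives
$$|\partial_eG(b)|=\tau^{-1}\big|\mathbb E[\varphi(b+\tau g)\langle g,e\rangle]\big|\le\tau^{-1}\sqrt q\,G(b)^{1-1/q}.$$
Hence $G^{1/q}$ is $1/(\tau\sqrt q)$-Lipschitz.

For narrow $l$, take $\tau=s/\sqrt{w_l}$. This shows that $u_l$ is $64\rho^2$-Lipschitz everywhere.

Let $l$ be wide. The map $b\mapsto u_{l+1}(A_{l+1}b)$ is $64\rho^2$-Lipschitz. If layer $l+1$ is narrow, this follows from the previous case and $\|A_{l+1}\|_{\rm op}\le1$. If it is wide, then $A_{l+1}b+\zeta_{l+1}=A_{l+1}(b+sg_{l+1})$, and the Gaussian estimate applies with $\tau=s$.

For $z=a+\xi_l$ and $z'=a'+\xi_l$, (4) gives
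$$\|\nu_l(z)-\nu_l(z')\|\le(6\rho+36\rho^2\|z\|)\,\|a-a'\|.$$
Since $\|z\|_{L^q}\le4$, Minkowski's inequality in (5) gives the Lipschitz constant $64\rho^2\cdot150\rho^2\le\Lambda$. ∎

**Lemma 2.** *Let $H=CL^5\rho^{20}\eta^{-4}\ln^7m$, and assume $H\le m$. For any $2m$ examples, there is a family of at most $e^H$ functions from these examples to $[0,1]$ with the following property. For every network $\theta$ of depth at most $L$ with nonzero layers, some member $\hat F$ satisfies, on all the examples,*
$$F_\theta\le(1+\eta)(\hat F+1/m),\qquad\hat F\le(1+\eta)(F_\theta+1/m).\tag{6}$$

*Proof.* It suffices to treat one depth, which we call $L$. Set
$$\epsilon=\frac{c\eta}{qL\rho^5},\qquad K=\lceil q/\epsilon^2\rceil,\qquad M=60\rho\sqrt q,$$
with $c$ small. Then $M\epsilon\le1$ and $K\ge64\rho^2$. The assumption $H\le m$ ensures that $K,L,\rho,1/\epsilon\le m$.

**Step 1: sampling units.** In each wide layer, make $K$ independent draws. A draw selects the neuron $t\ne t_l$ with probability $v_{l,t}^2$ and is empty with the remaining probability. Each nonempty draw is a *unit* $k$, with neuron $t(k)$ and mass $\omega_k=1/K$. Put $\beta_l=1/(4\sqrt2\rho)$.

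In a narrow layer, each neuron is one unit, with mass $\omega_k=v_{l,t(k)}^2$. Put $\beta_l=0$. In both cases, abbreviate $v_{l,t(k)}$ to $v_k$.

**Step 2: a finite description.** Given the draws, record the type and number of units of each layer, the vector $v_l$ of each narrow layer, and the following data.

1. For units $k$ of layer $l$ and $j$ of layer $l+1$, record $\kappa_{jk}$, the nearest multiple of $\epsilon$ to $(A_{l+1})_{t(j),t(k)}/(v_jv_k)$.

2. Let $\chi_k=\zeta_{l,t(k)}/v_k$. In a narrow layer its law is already determined, and we set $\hat\chi=\chi$. In a wide layer, (1) shows that each $\chi_k$ has variance at most $4s^2\le1$. On an extended probability space, write $\chi=\Gamma g'$, where $g'$ is standard Gaussian in $\mathbb R^K$ and the entries of $\Gamma$ lie in $[-1,1]$. Record the rounding $\hat\Gamma$ of $\Gamma$ to multiples of $\epsilon/K$, and set $\hat\chi=\hat\Gamma g'$. Then $\|\hat\chi_k-\chi_k\|_{L^q}\le\epsilon$.

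3. For each unit $k$ of the first layer, record a function $\psi_k$ within $\epsilon$ of $\langle\mathrm{row}_{t(k)}A_1,h_0\rangle/v_k$ on all $2m$ examples. These linear functionals have norm at most $2$. By dual Sudakov, $\psi_k$ can be chosen from a fixed set of $\exp(C\epsilon^{-2}\ln m)$ functions.

The description defines a small random computation. Starting from the first-layer values $\psi_k$, it computes successively
$$\phi_k=\sigma(\psi_k+\hat\chi_k),\qquad p_k=\frac{\omega_k\phi_k}{\beta_l+\sum_{k'}\omega_{k'}\phi_{k'}},\qquad\psi_j=\sum_k\kappa_{jk}p_k.$$
If layer $l+1$ is wide, it clips $\psi_j$ to $[-M,M]$. It declares an error if a denominator vanishes in a hidden layer, or if $y(\psi+\hat\chi)\le0$ in layer $L$. Let $\hat F(x,y)$ be its error probability.

**Step 3: lifting to the original chain.** Fix an example. Put $\bar a_1=A_1h_0$ and
$$\bar a_{l+1}=\sum_kp_k\,\mathrm{col}_{t(k)}A_{l+1}/v_k.$$
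Since $\sum_kp_k\le1$, we have $\|\bar a_l\|\le2$. Define states $\hat a_l$ as follows.

- If $l$ is wide, clip coordinate $t$ of $\bar a_l$ to $[-Mv_{l,t},Mv_{l,t}]$. This changes nothing for $l=1$. Every unit satisfies $|\psi_k-\hat a_{l,t(k)}/v_k|\le\epsilon$. The carrier coordinate of $\hat a_l$ is zero, and $\hat a_l$ is independent of the draws in layer $l$.
- If $l$ is narrow, set $\hat a_{l,t(k)}=v_k\psi_k$. Then $\|\hat a_l-\bar a_l\|\le\epsilon$.

In both cases $\|\hat a_l\|\le3$. After a vanishing denominator, all states equal $\dagger$. We claim that
$$\big\|\hat a_{l+1}-\Phi_l(\hat a_l+\xi_l)\big\|_{L^q}\le C\rho\epsilon,\tag{7}$$
where the norm is over both draws and noise, and $\dagger-\dagger=0$.

Write $z=\hat a_l+\xi_l$. We first compare $\bar a_{l+1}$ with $\Phi_l(z)$. If $l$ is narrow, they are equal, including when they are $\dagger$.

If $l$ is wide, condition on $z$, which is independent of the draws in layer $l$. Set $X_k=0$ for an empty draw, and otherwise
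$$X_k=\frac{\sigma(z_{t(k)})}{v_k}\Big(1,\ \frac{\mathrm{col}_{t(k)}A_{l+1}}{v_k}\Big).$$
These vectors are conditionally i.i.d., with
$$\mathbb E[X_k\mid z]=\big(\langle v_l,\sigma(z)\rangle-\beta_l,\ A_{l+1}\sigma(z)\big),\qquad\mathbb E[\|X_k\|^2\mid z]\le5\|z\|^2.$$
Clipping ensures that $\|X_k\|\le\sqrt5(M+|\chi_k|)$. Apply Rosenthal's inequality conditionally and then integrate over $z$. Since $K^{1/q}\le e$, the average of the $X_k$ differs from its conditional mean in $L^q$ by at most
$$C\big(\sqrt{q/K}+qM/K\big)\le C\epsilon.$$
Replacing $\sigma(z_{t(k)})/v_k$ by $\phi_k$ adds at most $C\epsilon$.

Thus the numerator and denominator of $\bar a_{l+1}$ are within $C\epsilon$ of those of $\Phi_l(z)$ in $L^q$. Both denominators are at least $1/(6\rho)$, and $\|\Phi_l(z)\|\le2$. It follows that
$$\|\bar a_{l+1}-\Phi_l(z)\|_{L^q}\le C\rho\epsilon.$$

If layer $l+1$ is narrow, this proves (7). If it is wide, clipping is a contraction, so it remains to bound its effect on $\Phi_l(z)$. By (1),
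$$|\Phi_l(z)_t|\le2v_{l+1,t}\|\nu_l(z)\|.$$
By (4), this is at most $Mv_{l+1,t}$ unless $l$ is wide and $\|\zeta_l\|>\sqrt q$. The Gaussian moment bound with $r=q^2$ shows that this event has probability at most $e^{-q^2}$. Its contribution in $L^q$ is at most $2e^{-q}\le2\epsilon$. This proves (7).

**Step 4: adding the errors.** Given the draws, let $G_l=\|u_l(\hat a_l)\|_{L^q}$, with the norm taken over the noise. Then
$$G_L=\hat F^{1/q},\qquad |G_1-F_\theta^{1/q}|\le\Lambda\epsilon.$$
By (5), $G_l=\|u_{l+1}(\Phi_l(\hat a_l+\xi_l))\|_{L^q}$. Lemma 1, Minkowski's inequality and (7) show that $G_{l+1}-G_l$ has $L^q$ norm at most $C\Lambda\rho\epsilon$ over the draws. Summing over layers gives
$$\big\|\hat F^{1/q}-F_\theta^{1/q}\big\|_{L^q}\le CL\rho^5\epsilon.$$
Taking the maximum over the examples costs a factor $(2m)^{1/q}\le e$. For small enough $c$, Markov's inequality shows that, with probability at least $3/4$ over the draws,
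$$\max\big|\hat F^{1/q}-F_\theta^{1/q}\big|\le\frac\eta{4q}.\tag{8}$$

This implies (6). Indeed, suppose $b^{1/q}\le a^{1/q}+\eta/(4q)$, and put $a'=\max(a,e^{-q})$. Then
$$b\le a'\Big(1+\frac{e\eta}{4q}\Big)^q\le(1+\eta)(a+1/m).$$

**Step 5: counting descriptions.** If either of two adjacent layers is narrow, the unrounded value of $\kappa_{jk}$ is at most $32\rho$ in absolute value. If both are wide, its square has expectation at most $\|A_{l+1}\|_F^2\le1$, counting empty draws as zero. Hence, with probability at least $3/4$, all $|\kappa_{jk}|\le m^C$. Some draws satisfy both this condition and (8).

Such a description has $O(LK^2)$ entries, each from a set of size $m^C$, and at most $K$ first-layer functions. The logarithm of the number of descriptions is at most
$$CLK^2\ln m+CK\epsilon^{-2}\ln m\le H.\qquad∎$$

### A.2 Proof of Theorem 1

We may assume $H\le m$, since the bounds are otherwise trivial.

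**Uniform comparison.** Divide the sample into $J$ independent blocks of equal size. For part (a), use the $J=m$ individual examples. For part (b), use the $J=I$ domains. Let $P_S$ denote the sample average and $P$ its expectation. Put
$$r=\frac{C(H+\ln(2/\delta))}{\eta J}.$$
We claim that, with probability at least $1-\delta$,
$$PF_\theta\le(1+\eta)^4P_SF_\theta+r\qquad\text{for all }\theta.\tag{9}$$

Suppose that $\theta$ violates (9), and draw an independent copy $S'$ of the sample. We have $\operatorname{Var}(P_{S'}F_\theta)\le PF_\theta/J$ and $PF_\theta>r\ge8/(\eta^2J)$. By Chebyshev's inequality, $P_{S'}F_\theta\ge PF_\theta/(1+\eta)$ with probability at least $1/2$. In that case, Lemma 2 applied to $S\cup S'$ gives a member $\hat F$ with
$$P_{S'}\hat F-(1+\eta)P_S\hat F>\frac r4-\frac5m\ge\frac r8.\tag{10}$$

Condition on the unordered pairs of corresponding blocks. This fixes the family, and the order within each pair is an independent fair coin. For a fixed $\hat F$, let $b_i,b_i'\in[0,1]$ be its averages on pair $i$. Then $J$ times the left side of (10) is distributed as
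$$\Big(1+\frac\eta2\Big)\sum_i\varepsilon_i(b_i'-b_i)-\frac\eta2\sum_i(b_i+b_i'),$$
with independent signs $\varepsilon_i$. Since $(b_i'-b_i)^2\le b_i+b_i'$, its moment generating function at $\eta/3$ is at most one. Thus (10) has probability at most $e^{-\eta Jr/24}$. The probability that (9) fails is at most $2e^{H-\eta Jr/24}\le\delta$.

**Returning to the ball.** We have $\|\zeta_l\|_{L^q}\le1/(8\rho)$. The truncation in Section 3.2 therefore occurs with probability at most $L4^{-q}\le1/m$. Otherwise, (2) is one admissible perturbation applied to the whole sample. Hence
$$P_SF_\theta\le\hat{\mathcal E}^{\rm rel}_\rho(\theta)+\frac1m,\qquad\mathbb E_\Delta\mathcal E_{\mathcal T}(\theta+\Delta)\le\mathbb E_{(x,y)\sim\mathcal T}F_\theta(x,y)+\frac1m.$$
Together with (9), applied with $\eta/15$ in place of $\eta$, this proves part (b).

**Domain shift.** In part (a), $PF_\theta$ is the mean of $F_\theta$ under $\mathcal D$. By (5) and Lemma 1,
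$$|F_\theta(x,y)-F_\theta(x',y)|\le q\Lambda\,\|A_1(0,x-x')\|.$$
For any coupling and event $B\subseteq\{y=y'\}$, Cauchy–Schwarz and $\|A_1\|_F\le1$ give
$$\mathbb E\big[\mathbf 1_B\|A_1(0,x-x')\|\big]\le\big\|\mathbb E[\mathbf 1_B(x-x')(x-x')^\top]\big\|_{\rm op}^{1/2}.$$
On $B^c$, the values of $F_\theta$ differ by at most one. Its means under $\mathcal T$ and $\mathcal D$ therefore differ by at most $\mathbf{Div}_{q\Lambda}(\mathcal D,\mathcal T)$. This proves part (a). ∎

### A.3 Proof of Theorem 2

**Part (a).** We combine operator-norm covering, as in [9], with the worst-point-in-a-cell argument of [1, 3].

Fix $2m$ examples and $k\in\{1,\dots,m\}$. For a set $Q$ of $k$ examples, let $\Pi_Q$ project onto the span of their inputs $h_0$. Define
$$|\Delta|_k^2=\max_{|Q|=k}\|\Delta_1\Pi_Q\|_F^2+k\sum_{l\ge2}\|\Delta_l\|_{\rm op}^2.$$

Suppose that $|\theta^*-\theta|_k\le\gamma$. Given $Q$, let $\Pi_l$ project onto the span of the activations $h_{l-1}$ of $\theta^*$ on $Q$, and put $\Delta_l=(W_l^*-W_l)\Pi_l$. Each $\Pi_l$ has rank at most $k$, so $\|\Delta\|\le\gamma$. By induction over layers, $\theta+\Delta$ agrees with $\theta^*$ on $Q$. Consequently,
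$$m\hat{\mathcal E}^\gamma(\theta)<k\quad\Longrightarrow\quad m\hat{\mathcal E}(\theta^*)<k.\tag{11}$$

For a standard Gaussian parameter vector $g$, Gaussian concentration and the usual operator-norm estimate give
$$\mathbb E\max_Q\|g_1\Pi_Q\|_F^2\le Ck(w_1+\ln m),\qquad\mathbb E\|g_l\|_{\rm op}^2\le C(w_l+w_{l-1}).$$
By dual Sudakov, the ball $\|\theta\|\le\rho\gamma$ splits into at most $e^{H_k}$ cells of $|\cdot|_k$-diameter at most $\gamma$, where
$$H_k=C\rho^2k(N+\ln m)\ge k.$$

Put $r_k=16(H_k+\ln(2m/\delta))$. Suppose some $\theta$ has $m\hat{\mathcal E}^\gamma(\theta)=k-1$ and $m\mathcal E_{\mathcal D}(\theta)>2r_k$. By Chebyshev's inequality, it makes at least $r_k$ errors on an independent copy $S'$ with probability at least $1/2$.

Condition on the unordered pairs of corresponding examples. In each cell, choose a network with the most errors on $S\cup S'$. The representative of the cell of $\theta$ has at least $r_k$ errors in total. By (11), fewer than $k\le r_k/4$ of them lie in $S$. For a fixed representative, Chernoff's bound shows that this has probability at most $e^{-r_k/16}$.

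The total failure probability is at most $\sum_k2e^{H_k-r_k/16}=\delta$. The remaining case $\hat{\mathcal E}^\gamma(\theta)=1$ is trivial. This proves (a).

**Part (b).** Let $x$ be uniform on $m^3$ standard basis vectors, and let $y=1$. With probability at least $1-1/m$, the training inputs are distinct. Put $k=\lceil\log_2m\rceil$ and $\tau=m^{-1/2}$. Assign distinct vectors $b_i\in\{\pm1\}^k$ to the training inputs.

*The network.* Hidden states have the form $(u,z)\in\mathbb R\times\mathbb R^k$. In the first layer, the column of the constant coordinate is $(1,\mathbf 1)$. The column of training input $i$ is $(0,\tau b_i)$, and all other columns are zero. Each of the next $k$ layers computes
$$(u,z)\mapsto\sigma(u,\ 2z-u\mathbf 1).$$
A last hidden layer computes $\sigma(u,\ z-u\mathbf 1,\ u\mathbf 1-z)$, and the output is
$$f=\|z-u\mathbf 1\|_1-u/10.$$
Thus $\|\theta\|^2=O(k^2)$.

An unseen input stays at $(1,\mathbf 1)$ and has output $-1/10$. Hence $\mathcal E_{\mathcal D}(\theta)\ge1-1/m$. On a training input, every $|z_t-1|$ reaches at least one because $2^k\tau\ge1$. The training error is therefore zero.

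Now let $\|\Delta\|\le\gamma$, where $\alpha:=\gamma(2k+1)\le1/200$. After the first layer, the perturbation changes each pre-activation by at most $\alpha\|h\|_\infty$, where $h$ is the incoming state. Define the cone
$$\mathcal C=\{(u,z):\|z-u\mathbf 1\|_\infty\le u/5\}.$$

*Leaving the cone forces a correct prediction.* Consider a nonnegative state outside $\mathcal C$ and its image $(u',z')$ under a perturbed doubling layer.

- Suppose $Z:=\max_tz_t>1.2u$. Then $\max_tz_t'\ge(7/6-\alpha)Z$ and $u'\le(5/6+\alpha)Z$, so $\max_tz'_t>1.2u'$.
- Otherwise, $\|h\|_\infty\le1.2u$ and some $z_t<0.8u$. Then $z_t'\le(0.6+1.2\alpha)u$ and $u'\ge(1-1.2\alpha)u$, so $z'_t<0.8u'$.

In both cases the image remains outside $\mathcal C$. For a state outside $\mathcal C$, put $D=\|z-u\mathbf 1\|_1$. Then $D>u/5$ and $\|h\|_\infty\le6D$. The last two layers would output at least $D/2$, and their perturbation changes this by at most $3\alpha\|h\|_\infty<D/2$. The prediction is correct.

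*Trajectories inside the cone separate.* A misclassified input must remain in $\mathcal C$ through all the doubling layers. Its coordinate $u$ starts positive and stays positive, so all its ReLUs in these layers are active. Put $p=z/u-\mathbf 1$, so that $\|p\|_\infty\le1/5$. One perturbed doubling step satisfies
$$(\mathbf 1+p')(1+\beta(p))=\mathbf 1+2p+\mu(p).$$
Here $|\beta|\le1.2\alpha$, and the affine maps $\beta,\mu$ are $\alpha$-Lipschitz in $\ell_\infty$. They are the same for every input. For two misclassified inputs, subtracting the two identities gives
$$(1+1.2\alpha)\|p'-\tilde p'\|_\infty\ge(2-2.2\alpha)\|p-\tilde p\|_\infty.$$
Their distance grows by a factor of at least $1.9$ per layer. In the first layer it must therefore be at most $0.4\cdot1.9^{-k}\le0.4\tau$.

*Counting errors.* Suppose two misclassified training inputs both have first-layer columns perturbed by at most $\tau/10$ in norm. Their sign vectors differ, so their first states satisfy
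$$\|z-\tilde z\|_\infty\ge1.8\tau,\qquad|u-\tilde u|\le0.2\tau,\qquad u\le2.$$
However, $z=u(\mathbf 1+p)$ gives
$$\|z-\tilde z\|_\infty\le1.2(0.2\tau)+2(0.4\tau)<1.8\tau,$$
a contradiction. All but at most one of the misclassified training inputs therefore have a column perturbed by more than $\tau/10$. There are at most $100\gamma^2m$ such columns. Hence $\hat{\mathcal E}^\gamma(\theta)\le100\gamma^2+1/m$. ∎
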